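# Presentation of Substitutes Valuations: The Exact Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hospital values a set of doctors by the best way of placing them, each in at most one of its units, under a rule that penalizes or forbids some placements. Among the rules that allow hiring nobody, we determine all those that always yield a substitutes valuation. Each unit may range over additive valuations or over all substitutes valuations. With additive units, a constraint has this property iff it becomes a matroid whenever every doctor is tied to one unit.

The result contains the three theorems of Bing, Lehmann and Milgrom and reaches valuations that are not matroid-based. It gives presentations by crossing quotas that can be validated in polynomial time, though evaluating them is NP-hard in general. We also show that some substitutes valuation escapes every such constraint with additive units.

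**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** substitutes, satiation, matroids, constraints, valuations

## 1. BACKGROUND

Let $\Omega$ be a set of $n$ items, which we call doctors. A valuation is a monotone function $v:2^\Omega\to\mathbb R$ with $v(\emptyset)=0$. It is *substitutes*, in the sense of Kelso and Crawford [15], if a doctor who is demanded at some prices is still demanded after other doctors become more expensive.

Bing, Lehmann and Milgrom [2] proved that three constructions give substitutes valuations:

- *S-presentations*: sums of symmetric submodular valuations over a hierarchy, i.e., a family of sets any two of which are nested or disjoint.
- The *k-satiation* $A\mapsto\max_{B\subseteq A,|B|\le k}v(B)$ of a substitutes valuation $v$.
- *H-presentations*: best allocations of doctors to units, with additive utilities and a hierarchy of capacity limits.

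Two lines of work go further. The first gives wider sufficient conditions. The hierarchy of an H-presentation may be replaced by any matroid on the doctor–unit pairs, which gives the Rado valuations [8], or by any M♮-concave function of those pairs [18, Chapter 9]. Closing weighted matroid rank functions under convolution and endowment gives the *matroid-based* valuations of Ostrovsky and Paes Leme [19]. Husić, Loho, Smith and Végh [13] showed that these do not exhaust substitutes.

The second line gives exact conditions. Kojima, Sun and Yu [16, 17] characterized the constraints and transfers that preserve substitutes, also for doctors divided into groups. They allow hiring floors, which we do not. Their groups are fixed in advance, whereas in an H-presentation the hospital chooses them.

We give the exact condition when the hospital chooses (Theorem 1). It is strictly weaker than the sufficient conditions above, and the difference shows in the valuations obtained (Theorem 6).

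We write $Spq$ for $S\cup\{p,q\}$, and so on. For a set function $f$, a set $S$ and distinct $p,q,r\notin S$, put
$$T_p=f(Sqr)+f(Sp),\qquad T_q=f(Spr)+f(Sq),\qquad T_r=f(Spq)+f(Sr).$$

**DEFINITION 1.** *A function $f:2^\Omega\to\mathbb R\cup\{-\infty\}$ with $f(\emptyset)=0$ is* concave *if, for all $S$ and distinct $p,q,r\notin S$:*

- *(C0) if $f(S)$ is finite, then $f$ is finite on all subsets of $S$;*
- *(C1) $f(Spq)+f(S)\le f(Sp)+f(Sq)$;*
- *(C2) $T_r\le\max(T_p,T_q)$, so that the maximum of the three terms is attained at least twice.*

These are the local conditions for M♮-concavity [7, 18]. We use the theorem of Reijnierse, van Gellekom and Potters [20] that *a valuation is substitutes iff it is concave*.

## 2. R-PRESENTATIONS

A hospital's regulations need not concern head counts only. Two doctors may be unable to hold certain posts at the same time, or the teams permitted in a ward may depend on the post held by its director. We allow any regulation and call it a rule, whence the name R-presentation.

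Let $U$ be a finite nonempty set of units. A *contract* is a pair $(i,j)\in\Omega\times U$. An *allocation* $x$ is a set of contracts with at most one contract for each doctor. We write $d(x)$ for the doctors it employs and $x_j$ for those it places in unit $j$.

**DEFINITION 2.** *A* rule *is a function $c$ from allocations to $\mathbb R\cup\{-\infty\}$ with $c(\emptyset)=0$. A rule and valuations $v_j$, $j\in U$, present the valuation*
$$V(A)=\max_{x:\ d(x)\subseteq A}\Big(c(x)+\sum_{j\in U}v_j(x_j)\Big).\tag{1}$$

A *plan* is a map $\sigma:\Omega\to U$. It ties each doctor to one unit, and defines
$$c_\sigma(A)=c(\{(i,\sigma(i)):i\in A\}).$$

Doctor $i$ is *eligible* for unit $j$ if $c(\{(i,j)\})$ is finite. Unit $j$ is *anonymous* if, for all $i,i'$ eligible for $j$ and every allocation $x$ employing neither,
$$c(x\cup\{(i,j)\})-c(\{(i,j)\})=c(x\cup\{(i',j)\})-c(\{(i',j)\}).$$

**THEOREM 1.** *Let $c$ be a rule and $U_0\subseteq U$. The following are equivalent.*

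1. *The valuation (1) is substitutes whenever $v_j$ is substitutes for $j\in U_0$ and additive for $j\notin U_0$.*
2. *The function $c_\sigma$ is concave for every plan $\sigma$, and every unit of $U_0$ is anonymous.*

The concavity condition never compares two contracts of the same doctor. The sufficient conditions of [8, 18] need a matroid or an M♮-concave function on all sets of contracts, including the sets that employ a doctor twice. No such extension need exist here.

## 3. MAXIMA OVER PLANS

We now prove Theorem 1, beginning with some routine facts.

**LEMMA 1.** *Let $f$ be concave.*

*(a) The sum of $f$ and an additive function is concave. So is $g(A)=f(A\cap W)$, for any $W\subseteq\Omega$. For $g$, we have $T_p=T_q\ge T_r$ whenever $r\notin W$.*

*(b) For distinct $p,q,r,s\notin S$,*
$$f(Spq)+f(Srs)\le\max\{f(Spr)+f(Sqs),\ f(Sps)+f(Sqr)\}.$$

*(c) Conditions (C1) and (C2) pass to pointwise limits with values in $\mathbb R\cup\{-\infty\}$. Such a limit of real-valued concave functions is concave.*

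*Proof.* (a) The first claim is clear, and so are (C0) and (C1) for $g$. If $r\notin W$, then $T_p=T_q=g(Sp)+g(Sq)\ge g(Spq)+g(S)=T_r$. If $p,q,r\in W$, then (C2) is inherited from $f$.

(b) Assume the left side is finite. For $y,z$ among the four items, put $\delta(yz)=f(Syz)-f(Sy)-f(Sz)$. By (C2), the maximum of $\delta$ on each triangle is attained twice. By symmetry we may assume $\delta(pq)\ge\delta(rs)$, and then $\delta(pr)\ge\delta(pq)$. If $\delta(qs)\ge\delta(rs)$, we are done. Otherwise the triangles $qrs$ and $pqs$ give $\delta(qr)\ge\delta(rs)$ and $\delta(ps)\ge\delta(pq)$.

(c) The first claim is clear. Real-valued concave functions $f_L$ are submodular, so $f_L(B)\ge f_L(A)-f_L(A\setminus B)$ for $B\subseteq A$. This gives (C0) in the limit. ∎

A maximum of concave functions is rarely concave. The next lemma gives a case in which it is. It is the M♮ form of the tropical convexity of the elementary quotients of a valuated matroid, due to Frenk [6] and to Fink and Moci [5, Corollary 6.6]; see also Wang [22]. We prove it directly.

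**LEMMA 2.** *If $f$ and $g$ are concave and agree on all sets that do not contain doctor $w$, then $h=\max(f,g)$ is concave.*

*Proof.* (C0) is clear. Consider an instance of (C1), (C2) or Lemma 1(b) with $w\notin S$. At most one of the two sets on its left side contains $w$. So the left side for $h$ equals the left side for $f$ or for $g$, and the inequality holds for $h$.

It remains to treat $S=R\cup\{w\}$ with $w\notin R$. Write $[X]$ for $h(R\cup X)$.

For (C1), assume that $[wpq]$ is finite. By (C2) at $R$, we may assume $[pq]+[w]\le[wp]+[q]$. By (C1) at $Rq$, we have $[wpq]+[q]\le[wq]+[pq]$. Adding the two gives $[wpq]+[w]\le[wp]+[wq]$.

For (C2), put $E=[pqr]$ and
$$a_p=[wp],\qquad A_p=[wqr],\qquad E_p=[qr],$$
and similarly for $q$ and $r$. Lemma 1(b) at $R$, and (C2) at $Rp$, $Rq$ and $Rr$, show that the maximum is attained twice in each of these rows:
$$\begin{array}{llll}
(0)&a_p+E_p,&a_q+E_q,&a_r+E_r;\\
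(p)&E+a_p,&A_q+E_r,&A_r+E_q;\\
(q)&E+a_q,&A_p+E_r,&A_r+E_p;\\
(r)&E+a_r,&A_p+E_q,&A_q+E_p.
\end{array}$$

Suppose that $a_r+A_r$ is strictly larger than both $a_p+A_p$ and $a_q+A_q$. Then $a_r$ and $A_r$ are finite, and by (C0) so are $a_p$, $a_q$ and $E_r$. By row $(0)$ we may assume $a_p+E_p\ge a_r+E_r$. Hence $E_p$ is finite and
$$A_r+E_p\ \ge\ A_r+a_r+E_r-a_p\ >\ A_p+E_r.\tag{2}$$

Row $(q)$ now gives $E+a_q=A_r+E_p$. So $E$ is finite, and $E+a_r=A_r+a_r+E_p-a_q>A_q+E_p$. Row $(r)$ then gives
$$A_p+E_q=E+a_r>A_q+E_p.\tag{3}$$

Thus $A_p$ is finite and $A_r+E_q=A_r+a_r+E-A_p>E+a_p$. Adding (2) and (3) gives $A_r+E_q>A_q+E_r$ as well. So row $(p)$ has a unique maximum, a contradiction. ∎

**THEOREM 2.** *If $u$ is a rule and $u_\sigma$ is concave for every plan $\sigma$, then $A\mapsto\max_{d(x)\subseteq A}u(x)$ is substitutes.*

*Proof.* Allow plans to send doctors to an extra symbol $*$, meaning idle, and let $u_\sigma(A)$ ignore the idle doctors of $A$. By Lemma 1(a), these functions are concave too.

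Number the doctors $1,\dots,n$. Let $F^t_\sigma$ be the pointwise maximum of $u_\tau$ over the extended plans $\tau$ that agree with $\sigma$ on doctors $t+1,\dots,n$. Then $F^0_\sigma=u_\sigma$, and
$$F^t_\sigma=\max_{j\in U\cup\{*\}}F^{t-1}_{\sigma[t\to j]},$$
where $\sigma[t\to j]$ is $\sigma$ with doctor $t$ moved to $j$. The functions on the right agree on all sets that do not contain $t$. By induction and Lemma 2, every $F^t_\sigma$ is concave. Finally, $F^n_\sigma$ is the valuation in the statement. ∎

Call $W\subseteq\Omega$ *uniform* for $f$ if $f(\{p\})$ is finite for all $p\in W$, and
$$f(Sp)-f(\{p\})=f(Sq)-f(\{q\})$$
for all $p,q\in W$ and all $S$ containing neither. The next lemma is an instance of the tree-concordant sums of Balkanski and Paes Leme [1].

**LEMMA 3.** *If $f$ is concave, $W$ is uniform for $f$, and $v$ is substitutes, then $f(A)+v(A\cap W)$ is concave.*

*Proof.* Only (C2) needs proof. Put $g(A)=v(A\cap W)$. If $p,q\in W$, uniformity at $S$ and at $Sr$ gives $T_p=T_q$ for $f$. There are three cases.

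- If $p,q,r\in W$, the three terms of $f$ are equal, and $g$ satisfies (C2).
- If exactly $p$ and $q$ are in $W$, then $T_p=T_q\ge T_r$ holds for $f$ by (C2), and for $g$ by Lemma 1(a).
- If at most one of the three is in $W$, the three terms of $g$ are equal, and $f$ satisfies (C2). ∎

*Proof of Theorem 1.* Assume condition 2. Put $u(x)=c(x)+\sum_jv_j(x_j)$ and fix a plan $\sigma$. Let $W_j$ be the set of doctors in $\sigma^{-1}(j)$ who are eligible for $j$. By (C0), $c_\sigma$ is $-\infty$ on any set that contains a doctor outside $\bigcup_jW_j$. Hence
$$u_\sigma(A)=c_\sigma(A)+\sum_jv_j(A\cap W_j).$$

For $j\in U_0$, anonymity makes $W_j$ uniform for $c_\sigma$. The sets $W_j$ are disjoint, so $W_j$ stays uniform when the term of another unit is added. Adding the terms one at a time, by Lemmas 1(a) and 3, shows that $u_\sigma$ is concave. Theorem 2 gives condition 1.

Now assume condition 1. Fix $\sigma$ and take $v_j(B)=L\,|B\cap\sigma^{-1}(j)|$ for all $j$. The function $V(A)-L|A|$ is concave. In (1), every allocation other than $\{(i,\sigma(i)):i\in A\}$ earns at most $L(|A|-1)$ from the units. So $V(A)-L|A|\to c_\sigma(A)$ as $L\to\infty$, and $c_\sigma$ is concave by Lemma 1(c).

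For anonymity, let $j\in U_0$, let $i\ne i'$ be eligible for $j$, and let $x$ employ neither. Choose a plan $\sigma$ that extends $x$ and sends $i$ and $i'$ to $j$. Keep the valuations above, except that
$$v_j(B)=L\,|B\cap\sigma^{-1}(j)\setminus\{i,i'\}|+L\min(1,|B\cap\{i,i'\}|).$$
This is substitutes by Lemma 1(a). The limit of $V(A)-L|A|$ is now a concave function $f$. It is $-\infty$ on the sets that contain both $i$ and $i'$, and equals $c_\sigma$ elsewhere.

We show by induction on $S\subseteq\Omega\setminus\{i,i'\}$ that
$$f(Si)-f(\{i\})=f(Si')-f(\{i'\}).$$
This is clear for $S=\emptyset$. Suppose it holds for $S$, and let $r\notin Sii'$. If $f(Si)=f(Si')=-\infty$, the claim for $Sr$ follows from (C0). Otherwise both values are finite. Since $f(Sii')=-\infty$, (C2) gives
$$f(Sri)+f(Si')=f(Sri')+f(Si),$$
and the claim for $Sr$ follows. Taking $S=d(x)$ shows that $j$ is anonymous. ∎

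## 4. K-SATIATION

A *constraint* is a family $\mathcal F$ of allocations, called feasible, with $\emptyset\in\mathcal F$. We identify it with the rule that is $0$ on $\mathcal F$ and $-\infty$ elsewhere. For a plan $\sigma$, put
$$\mathcal F_\sigma=\{A:\{(i,\sigma(i)):i\in A\}\in\mathcal F\}.$$

A nonempty family closed under subsets is a matroid iff, whenever $Spq$ and $Sr$ belong to it, so does $Spr$ or $Sqr$ [21, Theorem 39.1]. So, for a constraint, $c_\sigma$ is concave iff $\mathcal F_\sigma$ is a matroid.

The $k$-satiation is the case of one unit and the constraint $|x|\le k$. This constraint is anonymous and is a uniform matroid, so Theorem 1 contains Theorem 2 of [2].

We now find its counterparts for several units. An *integer polymatroid* is a finite, nonempty, downward closed set $P\subseteq\mathbb Z_+^U$ with the following exchange property. If $z,z'\in P$ and $z$ has the smaller sum, then $z+e_j\in P$ for some $j$ with $z_j<z'_j$.

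**THEOREM 3.** *Suppose that $\mathcal F$ contains every single contract and no allocation that employs all $n$ doctors. Then (1) is substitutes for all substitutes $v_j$ iff there is an integer polymatroid $P$ with*
$$\mathcal F=\{x:(|x_j|)_{j\in U}\in P\}.$$

*Proof.* A constraint of this form makes every unit anonymous and every $\mathcal F_\sigma$ a matroid, so Theorem 1 applies.

Conversely, by anonymity, replacing an employed doctor by an unemployed one in the same unit preserves feasibility. Two allocations with equal head counts and fewer than $n$ doctors are linked by such replacements, because the transpositions that involve one fixed position generate all permutations. So feasibility depends only on head counts.

The set $P$ of feasible counts is downward closed by (C0). Let $z+e_j+e_{j'}$ and $z+e_{j''}$ lie in $P$, where the three units need not be distinct. The sum of $z$ is at most $n-3$, so both vectors can be realized in one plan, by sets $Spq$ and $Sr$. By (C2), $z+e_j+e_{j''}$ or $z+e_{j'}+e_{j''}$ lies in $P$.

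Take $n$ copies of each unit. By the criterion quoted above, the sets of copies whose counts lie in $P$ form a matroid. Its augmentation property, applied to two sets that are nested within each unit, is the exchange property of $P$. ∎

The second hypothesis is needed. For $n\ge2$, forbidding an arbitrary family of allocations that employ everybody satisfies condition 2 of Theorem 1 with $U_0=U$. The analogue of Theorem 3 for groups fixed in advance is due to Kojima, Sun and Yu [16].

## 5. H-PRESENTATIONS

Let doctor $i$ have utility $a^i_j$ in unit $j$, and let a set of doctors be worth the total utility of its best feasible allocation. Theorem 1 with $U_0=\emptyset$ gives the exact form of Theorem 3 of [2].

**THEOREM 4.** *A constraint $\mathcal F$ gives a substitutes valuation for all utilities $a^i_j\ge0$ iff $\mathcal F_\sigma$ is a matroid for every plan $\sigma$.*

Set systems that are matroids on every transversal of a partition also underlie Bouchet's multimatroids [3]. They need not come from a single matroid. Take two doctors and two units, allow every single contract, and allow exactly one of the four allocations that employ both doctors. Every $\mathcal F_\sigma$ is a matroid. In a matroid on the four contracts, however, the three forbidden pairs would be parallel, which would force the fourth pair to be parallel too.

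Asking for substitutes plan by plan is a quasi-linear analogue of the *weak substitutes* condition of Hatfield and Kojima [10]. Without transfers, existence results ask for more, such as bilateral substitutes [11] or a substitutable completion [12]. With transfers, the plan-by-plan condition is enough.

**COROLLARY 1.** *Consider hospitals with disjoint sets of units, each valuing its allocations by a rule $u$ all of whose functions $u_\sigma$ are concave. Let each doctor sign at most one contract, with real value $a^i_j$ for unit $j$ and value $0$ for unemployment. If all agents are quasi-linear in salaries, a competitive equilibrium exists.*

*Proof.* By Lemma 1(a) and Theorem 2, each hospital's valuation
$$V(A)=\max_{d(x)\subseteq A}\Big(u(x)+\sum_{(i,j)\in x}a^i_j\Big)$$
is substitutes. So there are Walrasian prices $\rho_i\ge0$ for the doctors, equal to zero for unsold doctors [9, 15]. Let each hospital use a best allocation of its bundle. A doctor left idle has price zero, since otherwise the bundle would not be demanded.

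Set the salary of contract $(i,j)$ to $\rho_i-a^i_j$. Every contract then gives doctor $i$ the payoff $\rho_i$, so all doctors optimize. A hospital's profit from $x$ is at most $V(d(x))-\sum_{i\in d(x)}\rho_i$, and its own allocation attains the maximum of this bound. ∎

## 6. Q-PRESENTATIONS

We now turn Theorem 1 into a language in which a description can be checked mechanically. A *quota* consists of a set $h$ of contracts, an integer $b_h\ge0$ and a penalty $\pi_h\in(0,\infty]$. It is *hard* if $\pi_h=\infty$. A list of quotas and an integer cap $k\ge0$ define the rule
$$c(x)=-\sum_h\pi_h\max(0,|x\cap h|-b_h)\quad\text{if }|x|\le k,$$
with $c(x)=-\infty$ otherwise, and with $\infty\cdot0=0$.

**DEFINITION 3.** *Quotas $h$ and $h'$* clash *if some allocation $y$ meets each of $h\cap h'$, $h\setminus h'$ and $h'\setminus h$, and satisfies*
$$|y|\le k+1,\qquad|y\cap h|=b_h+1,\qquad|y\cap h'|=b_{h'}+1.$$
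*A* Q-presentation *consists of utilities $a^i_j\ge0$, a cap, and a list of quotas no two of which clash.*

**THEOREM 5.** *Every Q-presentation defines a substitutes valuation. The absence of clashes can be checked in polynomial time.*

*Proof.* Fix a plan and identify each doctor with her contract in it. (C0) is clear. By Lemma 1(c), it suffices to prove (C1) and (C2) for finite penalties. Both are trivial if $|S|+2>k$, so assume $|S|+2\le k$. Then (C1) holds term by term.

For (C2), a quota $h$ contributes equally to $T_p$, $T_q$ and $T_r$, with one exception. If $h$ contains exactly two of the three doctors, say $p$ and $q$, and $|S\cap h|=b_h-1$, then it lowers $T_r$ by $\pi_h$ relative to the other two terms. If two quotas lowered different terms, they would clash, with $y=Spqr$. So at most one term is lowered, and (C2) holds. Theorem 1 applies.

To test a pair of quotas, we may take $y\subseteq h\cup h'$ and try each value of $s=|y\cap h\cap h'|$. This fixes $|y|$. We then need disjoint sets of $s$, $b_h+1-s$ and $b_{h'}+1-s$ doctors with contracts in the three parts, which is a bipartite matching problem. ∎

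Nested or disjoint quotas never clash, so every H-presentation is a Q-presentation. So is every S-presentation, with one unit, because a symmetric submodular valuation on $h$ is an additive valuation minus penalties of quotas on $h$. Thus Theorem 5 contains Theorems 1 and 3 of [2]. For one unit, Definition 3 follows the ideas of compatible splits [14] and tree-concordance [1].

With several units, hard quotas alone already go beyond matroids.

**THEOREM 6.** *Some Q-presentation with hard quotas only, 33 doctors and four units defines a valuation that is not matroid-based.*

*Proof.* Let $\mathcal C$ be a family of 4-subsets of a set $\Omega'$, any two of which share at most two elements. Choose $\gamma_X\in(0,1)$ for $X\in\mathcal C$, and put $\gamma_A=0$ for all other sets $A$.

Add a director $w$. The units are a ward and one post for each value $t$ taken by $\gamma$. Doctors of $\Omega'$ may work only in the ward, with utility $1$. The director may work only in a post, with utility $2-t$ in post $t$. These restrictions are hard quotas with bound $0$, which clash with nothing.

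Take the cap $k=5$. For each $X\in\mathcal C$, add the hard quota with bound $4$ on
$$h_X=(X\times\{\text{ward}\})\cup\{(w,t):t<\gamma_X\}.$$
An allocation that exceeds both $h_X$ and $h_{X'}$ employs all of $X\cup X'\cup\{w\}$. This is at least $7>k+1$ doctors, so there is no clash.

Let $A\subseteq\Omega'$. Some best allocation of $A\cup\{w\}$ employs $w$, since she can replace a ward doctor without loss. With the team $B$ in the ward, her best permitted post is $\gamma_B$. Every 5-set contains a 4-set outside $\mathcal C$. Hence
$$V(A\cup\{w\})-V(\{w\})=\max_{B\subseteq A,\,|B|\le4}(|B|-\gamma_B)=\min(|A|,4)-\gamma_A.\tag{4}$$

Now let $\Omega'$ consist of disjoint pairs $P_1,\dots,P_{16}$, and let $\mathcal C=\{P_l\cup P_m:l\ne m,\ lm\text{ even}\}$. Put $\gamma=1/3$ on $P_1\cup P_2$ and $\gamma=2/3$ on the rest of $\mathcal C$. Husić, Loho, Smith and Végh [13, Theorem 7.14] proved that the right side of (4) is then not matroid-based. That class is closed under endowment, so $V$ is not in it. ∎

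This generality has a computational price. If only a bounded number of doctors have a choice of unit, as in Theorem 6, hard quotas are evaluated in polynomial time by running the greedy algorithm in each plan. In general, evaluation is NP-hard.

To see this, take a CNF formula. Its $n$ variables are the doctors, the units are *true* and *false*, all utilities are $1$, and $k=n$. For each clause, put a hard quota with bound $n-1$ on the contracts that do not satisfy it. An allocation that exceeds such a quota lies inside it, so there is no clash. Then $V(\Omega)=n$ iff the formula is satisfiable.

We close by showing that even the constraints of Theorem 4 do not present all substitutes valuations. A *linear scheme of height $K$* consists of a finite set $E$ and nonempty sets $P_A\subseteq\{0,\dots,K\}^E$, one for each $A\subseteq\Omega$. For $a\in\mathbb R_+^E$ it defines
$$V_a(A)=\max_{\xi\in P_A}a\cdot\xi-\max_{\xi\in P_\emptyset}a\cdot\xi.$$
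It is *safe* if every $V_a$ is a substitutes valuation. Each constraint of Theorem 4 gives a safe scheme of height $1$, even if the hospital is endowed with any number of additional doctors.

**THEOREM 7.** *For every $m\ge2$, there is a substitutes valuation on $3m+9$ items that is not $V_a$ in any safe scheme of height $K<2^{m-1}$.*

*Proof.* We use a piece of a Dowling geometry. Let $I=\{0,1,2,4,\dots,2^m\}$. The items are the vectors $e_1,e_2,e_3$ of $\mathbb R(t)^3$ and, for $\alpha\in I$,
$$p_\alpha=e_1-t^\alpha e_2,\qquad q_\alpha=e_2-t^\alpha e_3,\qquad r_\alpha=e_1-t^\alpha e_3.$$
No two are proportional, and $r_{\alpha+\beta}=p_\alpha+t^\alpha q_\beta$.

Let $f(B)$ be the largest degree of a $|B|\times|B|$ minor of the columns $B$, with $f(\emptyset)=0$ and $f(B)=-\infty$ for dependent $B$. Degrees of determinants form a valuated matroid [4], and $f$ is a projection of one. So $f$ is M♮-concave [18, Sections 2.4 and 6.4], hence concave.

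Put $D=\max f$, fix $L>2D$, and let $v(A)=\max_{B\subseteq A}(f(B)+L|B|)$. This is substitutes by Theorem 2. It equals $f+3L\ge3L$ on independent triples and is at most $2L+D$ on dependent triples.

Let $o,s,s'$ be distinct items in one plane, and let $y,z$ be distinct items outside it. Then $v(oss')+v(oyz)\le5L+2D$, while $v(osy)+v(os'z)$ and $v(osz)+v(os'y)$ are at least $6L$. By Lemma 1(b), every substitutes valuation $F$ close enough to $v$ therefore satisfies
$$F(osy)-F(os'y)=F(osz)-F(os'z).\tag{5}$$
Let $\mathcal L$ be the linear space of set functions that satisfy all the equations (5). It contains the constants.

Suppose $v=V_{a^0}$ in a safe scheme of height $K$. The orthant $\mathbb R_+^E$ is covered by finitely many closed convex cones with nonempty interior, on each of which one choice $(\xi^A)_A$ of maximizers stays optimal. Take such a cone containing $a^0$. The linear map $a\mapsto(a\cdot\xi^A)_A$ sends an open subset of this cone, near $a^0$, into $\mathcal L$. So it sends all of $\mathbb R^E$ into $\mathcal L$. Hence each function $F_e(A)=\xi^A_e$ lies in $\mathcal L$, and $v$ is a linear combination of the $F_e$ and a constant.

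For $F\in\mathcal L$, define
$$\begin{aligned}
\lambda(p_\alpha)&=F(p_\alpha e_1y)-F(p_\alpha e_2y),\\
\lambda(q_\alpha)&=F(q_\alpha e_2y)-F(q_\alpha e_3y),\\
\lambda(r_\alpha)&=F(r_\alpha e_1y)-F(r_\alpha e_3y).
\end{aligned}$$
In each line, $y$ is any item outside the relevant coordinate plane. By (5), its choice does not matter. If $\alpha,\beta,\alpha+\beta\in I$, then
$$\begin{aligned}
\lambda(p_\alpha)+\lambda(q_\beta)&=F(p_\alpha q_\beta e_1)-F(p_\alpha q_\beta e_3)\\
&=F(p_\alpha r_{\alpha+\beta}e_1)-F(p_\alpha r_{\alpha+\beta}e_3)=\lambda(r_{\alpha+\beta}),
\end{aligned}$$
where the middle step is (5).

The pairs $(\alpha,0)$, $(0,\alpha)$ and $(0,0)$ show that $\mu_\alpha=\lambda(p_\alpha)-\lambda(p_0)$ also equals the corresponding differences for $q$ and for $r$. The pair $(\alpha,\alpha)$ then gives $\mu_{2\alpha}=2\mu_\alpha$. So $\mu_{2^m}=2^m\mu_1$.

For $F=F_e$, these numbers are integers and $|\mu_{2^m}|\le2K<2^m$, so $\mu_1=0$. By linearity, $\mu_1=0$ for $v$ as well. But for $v$, taking $y=e_3$ gives $\lambda(p_\alpha)=\alpha$, so $\mu_1=1$. This is a contradiction. ∎

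## 7. REFERENCES

[1] E. Balkanski and R. Paes Leme. On the construction of substitutes. arXiv:1805.03726, 2018.

[2] M. Bing, D. Lehmann, and P. Milgrom. Presentation and structure of substitutes valuations. In *Proc. EC'04*, 2004.

[3] A. Bouchet. Multimatroids I. Coverings by independent sets. *SIAM Journal on Discrete Mathematics*, 10, 1997.

[4] A. Dress and W. Wenzel. Valuated matroids. *Advances in Mathematics*, 93, 1992.

[5] A. Fink and L. Moci. Polyhedra and parameter spaces for matroids over valuation rings. arXiv:1707.01026, 2017.

[6] B. Frenk. *Tropical Varieties, Maps and Gossip*. PhD thesis, Eindhoven University of Technology, 2013.

[7] S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28:463–469, 2003.

[8] J. Garg, E. Husić, and L. A. Végh. Approximating Nash social welfare under Rado valuations. In *Proc. STOC*, 2021.

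[9] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87:95–124, 1999.

[10] J. W. Hatfield and F. Kojima. Matching with contracts: Comment. *American Economic Review*, 98, 2008.

[11] J. W. Hatfield and F. Kojima. Substitutes and stability for matching with contracts. *Journal of Economic Theory*, 145:1704–1723, 2010.

[12] J. W. Hatfield and S. D. Kominers. Hidden substitutes. In *Proc. EC'15*, 2015.

[13] E. Husić, G. Loho, B. Smith, and L. A. Végh. On complete classes of valuated matroids. In *Proc. SODA*, 2022. Full version: arXiv:2107.06961.

[14] M. Joswig and B. Schröter. Matroids from hypersimplex splits. arXiv:1607.06291, 2016.

[15] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50:1483–1504, 1982.

[16] F. Kojima, N. Sun, and N. N. Yu. Job matching under constraints. *American Economic Review*, 110:2935–2947, 2020.

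[17] F. Kojima, N. Sun, and N. N. Yu. Job matching with subsidy and taxation. *Review of Economic Studies*, 91, 2024.

[18] K. Murota. *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

[19] M. Ostrovsky and R. Paes Leme. Gross substitutes and endowed assignment valuations. *Theoretical Economics*, 10:853–865, 2015.

[20] H. Reijnierse, A. van Gellekom, and J. A. M. Potters. Verifying gross substitutability. *Economic Theory*, 20, 2002.

[21] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[22] J. Wang. Lorentzian polynomials and the incidence geometry of tropical linear spaces. arXiv:2412.12059, 2024.
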